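# Asymptotically Efficient Experimentation in Poisson Bandit Games with Divisible, Observable Allocations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In each period, $n$ identical agents divide their time between a safe arm and a risky arm of common unknown type. They observe all allocations, all news and a public randomization device, and they make no transfers. When each agent must pick one arm per period, even the best equilibrium is known to remain inefficient as periods shrink, if Poisson news is informative enough. We prove that this inefficiency disappears when time is perfectly divisible. Suppose an agent's expected stake per period is at most 1, his news rate per period is at most $\lambda$, and the discount factor is $\delta$. Then some subgame perfect equilibrium gives every agent the cooperative per-period payoff up to $C_n\sqrt{\lambda+1-\delta}$, where $C_n$ depends only on $n$. The prior is otherwise arbitrary, and news may be of countably many kinds, good or bad, conclusive or inconclusive. Asymptotic efficiency extends to unbounded priors under a moment condition.

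**Keywords:** Strategic experimentation, Poisson bandit, Free riding, Gradualism, Divisible resources, Discrete time.

**JEL Classification:** C73, D83, H41, O32

## 1 Introduction

Agents who learn from one another's experiments would each like someone else to pay for them. A central question about bandit games is whether a team can solve this problem without contracts.

Hörner, Klein and Rady (2022) give the leading answer, for two types of risky arm, all-or-nothing actions and short periods. Efficiency is attainable if payoffs have an informative Brownian component. Under pure Poisson learning, it is attainable only if good news at the cooperative cutoff does not lift the belief above the single-agent cutoff. The scope for cooperation thus appears to depend on the learning technology. Their analysis excludes bad-news jumps and richer priors.

Our starting point is the persistence result of Hu and Zou (2025). In a discrete-time breakthrough model with divisible time, optimal experimentation fades without ever ending. Hu and Zou go on to study hidden allocations, where they restore efficiency with a contract. Persistence suggests a different remedy when allocations are observed. If there need be no last experiment, every experiment might be rewarded by later ones.

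We show that this remedy works regardless of what the news reveals. Theorem 1 considers identical agents with observable, divisible allocations and public randomization. It bounds the loss in the best equilibrium using only the team size, the stakes, the discount factor and the speed at which the state changes. Theorem 2 applies it to Poisson bandits with countably many kinds of news and any prior satisfying a moment condition. At a fixed discount rate, the loss vanishes as periods shrink. This covers inconclusive breakthroughs of any informativeness, breakdowns, mixtures of good and bad news, and a gamma prior over an unknown arrival rate.

Persistence alone does not deliver these results. A threat to stop is not credible at beliefs where an agent would experiment alone. Under bad-news learning, the belief drifts toward a region where threats have no force at all. With a general prior there is no cutoff and no closed-form value function, and equilibrium payoffs need not be continuous. We therefore work directly with the set of equilibrium payoffs, and show that a large loss anywhere would allow this set to be enlarged.

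Section 2 discusses earlier work. Section 3 describes the model and the cooperative benchmark, and Section 4 proves the efficiency bound. Section 5 treats Poisson bandits and shows that divisibility cannot be dropped. Section 6 concludes. Two preparatory lemmas are proved in the Appendix.

## 2 Related Literature

Bolton and Harris (1999), Keller, Rady and Cripps (2005) and Keller and Rady (2010, 2015) study free riding in Markov equilibria of continuous-time games with two types. Keller, Rady and Cripps also construct equilibria with infinitely many switches, which produce almost the efficient amount of experimentation at an inefficient rate. Keller and Rady (2020) allow general priors and both signs of news, but study symmetric Markov equilibrium without discounting.

The closest result is Theorem 1 of Hörner, Klein and Rady (2022), described above. Their discrete game has actions in $\{0,1\}$, and they caution that other discretizations might give other predictions. We allow allocations in $[0,1]$ and find that their condition on jump size is no longer needed. Their equilibria are strongly symmetric, whereas our punishments single out the deviator. For conclusive breakthroughs with binary actions and public outcomes, Heidhues, Rady and Strack (2015) and Renault, Solan and Vieille (2025) show that experimentation stops at the single-agent cutoff. Both obtain more experimentation when outcomes are private. Cvitanić and Georgiadis (2016) and Hu and Zou (2025) achieve efficiency through transfers.

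The idea that shrinking contributions sustain cooperation comes from Marx and Matthews (2000), Lockwood and Thomas (2002) and Matthews (2013). In those games, short periods allow a given total to be contributed almost at once. Here capacity per unit of real time is fixed, so delay remains costly in the limit. The state is also stochastic, and credible punishments have to be constructed.

We use self-generation (Abreu, Pearce and Stacchetti, 1990) and worst-equilibrium punishments (Abreu, 1988). We also use the fact that, with a common continuation value, the stage game is a potential game in the sense of Monderer and Shapley (1996). The new arguments are Lemma 4 and the proof of Theorem 1.

## 3 The Basic Model

There are $n\ge2$ agents with discount factor $\delta\in(0,1)$. Put $r=1-\delta$. The state is $s=(x,j)\in[0,\infty)\times J$. Here $x$ is the team's cumulative allocation to the risky arm, and $j$ records the news so far. The set $J$ is countable and has the discrete topology.

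News consists of the jumps of a Markov process $(j_x)_{x\ge0}$, which is indexed by cumulative allocation. Its transition rates may depend measurably on $x$. The process is non-explosive, and the total rate out of each $j$ is bounded.

In each period, agents simultaneously choose allocations $a_i\in[0,1]$. If these sum to $K$, the state moves from $(x,j)$ to $(x+K,j_{x+K})$. Measured relative to the safe return, agent $i$'s payoff for the period is $-c(s)a_i$. The opportunity cost $c$ is continuous, may have either sign, and is normalized so that $|c|\le1$. Agents maximize the expected discounted sum of these payoffs. Multiplying that sum by $r$ expresses it per period.

States and past allocations are public, and each period begins with a public random draw. *Equilibrium* means subgame perfect equilibrium in pure strategies of this game.

Write $s+y=(x+y,j)$ for the state after a further allocation $y$ without news. For bounded $v$, let
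$$
P_Kv(s)=\sum_{j'}p_{jj'}(x,K)\,v(x+K,j'),\qquad p_{jj'}(x,K)=\Pr(j_{x+K}=j'\mid j_x=j).
$$
Then $P_KP_{K'}=P_{K+K'}$. Each $p_{jj'}$ is continuous, because a jump is unlikely in a short interval. By Fatou's lemma, $P_Kv(s)$ is upper or lower semicontinuous in $(s,K)$ whenever $v$ is.

**Definition 1** *For $\lambda>0$, a set $J_0\subseteq J$ is **$\lambda$-regular** if:*

1. *for each $j\in J_0$, the total rate out of $j$ is at most $\lambda$ and $c(\cdot,j)$ is $\lambda$-Lipschitz;*
2. *the process cannot enter $J_0$ from outside.*

**Assumption 1** *$J$ is $\lambda$-regular.*

Assumption 1 is the main case. Proper subsets $J_0$ are needed only for unbounded priors.

The technology of Hu and Zou (2025) is an example. Let $J=\{0,1\}$ record whether a breakthrough has occurred. With safe return $\ell$ and verified risky return $\gamma\ell>\ell$, set $c(x,0)=\ell$ and $c(x,1)=-(\gamma-1)\ell$, scaling $\ell$ so that $|c|\le1$. The only transition is from 0 to 1. Its rate is $\lambda\pi(x)$, where
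$$
\pi(x)=\frac{\pi_0e^{-\lambda x}}{1-\pi_0+\pi_0e^{-\lambda x}}
$$
is the posterior probability of a good arm. Assumption 1 holds. Section 5 embeds general Poisson bandits in the same way.

### 3.1 The cooperative benchmark

The largest feasible average payoff $U$ is the bounded solution of
$$
U=\max_{0\le K\le n}\{-cK/n+\delta P_KU\}.\tag{1}
$$
Fix a $\lambda$-regular set $J_0$ until the end of Section 4. Let $c_0$ equal $c$ when $j\in J_0$ and zero otherwise, and let $U_0$ solve (1) with $c_0$ in place of $c$. Under Assumption 1 we take $J_0=J$, so that $U_0=U$. Put
$$
\kappa=\lambda+r.
$$
Throughout, $O(h)$ denotes a quantity bounded in absolute value by $h$ times a constant that depends only on $n$.

We need a version of the cooperative value whose marginal return is known even for very small allocations.

**Lemma 1** *There is a continuous function $V$, with $0\le rV\le1$ and $V=0$ when $j\notin J_0$, such that:*

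*(i) $rU_0\le rV+O(\kappa)$, and $|P_KV-V|\le2$ for all $K\in[0,n]$;*

*(ii) for a constant $C_0>0$ depending only on $n$, at every state with $rV\ge C_0\kappa$,*
$$
P_KV-V=\frac Kn(c+rV)+O(\kappa K)\qquad\text{for all }K\in[0,n].\tag{2}
$$

**Proof.** In the Appendix. ■

By (2), a unit of experimentation is worth about $(c+rV)/n$ to each agent, and it costs $c$ to the agent who supplies it. The temptation to free ride on the cooperative plan therefore arises where $(n-1)c>rV$.

## 4 Strategic Experimentation

### 4.1 Basic properties of equilibrium payoffs

A *payoff correspondence* $F$ assigns to each state a nonempty subset of $[0,1/r]^n$ that is invariant under permutations of the agents. Let $\underline w_F(s)=\inf\{v_1:v\in F(s)\}$.

Say that $F$ *generates* $v$ at $s=(x,j)$ if there are an allocation $a\in[0,1]^n$ with sum $K$ and continuation vectors $f(j')\in F(x+K,j')$ such that
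$$
v=-c(s)a+\delta\sum_{j'}p_{jj'}(x,K)f(j'),\tag{3}
$$
$$
v_i\ge-c(s)b+\delta P_{K-a_i+b}\,\underline w_F(s)\qquad\text{for all }i\text{ and }b\in[0,1].\tag{4}
$$
Let $B(F)(s)$ be the convex hull of the generated vectors. The operator $B$ is monotone with respect to inclusion.

Write $\mathbf 1=(1,\dots,1)$ and $\phi=\delta\sum_{j'}p_{jj'}(x,K)f(j')-cK\mathbf 1$. Then (3) reads $v_i=\phi_i+c(K-a_i)$. With $K'=K-a_i+b$, the right side of (4) equals $\delta P_{K'}\underline w_F-cK'+c(K-a_i)$. Hence (4) holds for **every division** of $K$ among the agents, provided that
$$
\phi_i\ge\sup_{0\le K'\le n}\{\delta P_{K'}\underline w_F-cK'\}\qquad\text{for all }i.\tag{5}
$$

**Lemma 2** *There is a payoff correspondence $E$ with closed graph and convex values such that $E=B(E)$. It contains every payoff correspondence $F$ with $F\subseteq B(F)$. Every $v\in E(s)$ is an equilibrium payoff from state $s$.*

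**Proof.** In the Appendix. ■

Let $\underline w=\underline w_E$ and $\bar w(s)=\max\{v:v\mathbf 1\in E(s)\}$. These functions are lower and upper semicontinuous, respectively. At any given state define
$$
\bar\Phi(K)=\delta P_K\bar w-cK,\qquad \underline\Phi(K)=\delta P_K\underline w-cK,\qquad M=\sup_{0\le K\le n}\underline\Phi(K).
$$
The function $\bar\Phi$ attains its maximum on $[0,n]$, and that maximum is at least $M$. Put $\beta=1-1/n$.

**Lemma 3** *At every state and for every $K\in[0,n]$:*

*(i) if $\bar\Phi(K)\ge M$, then $\bar w\ge\bar\Phi(K)+\beta cK$;*

*(ii) $|P_K\bar w-\bar w|\le n+2$.*

**Proof.** (i) Divide $K$ equally and use the continuation $\bar w\mathbf 1$. Condition (5) holds, and each agent receives $\bar\Phi(K)+\beta cK$.

(ii) Applying (i) to a maximizer $K^*$ of $\bar\Phi$ gives
$$
\bar w\ge\bar\Phi(K)+\beta cK^*\ge\delta P_K\bar w-n.\tag{6}
$$
Since $r\bar w\le1$, it follows that $P_K\bar w-\bar w\le n+1$.

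For the other direction, convexity and symmetry imply that the average coordinate of any vector in $E$ is at most $\bar w$. Averaging (3) therefore gives
$$
\bar w\le\sup_{0\le K'\le n}\{K'/n+\delta P_{K'}\bar w\}.
$$
Let $A$ be the supremum of $\bar w-P_K\bar w-K/n$ over all states and all $K\in[0,n]$. It is finite.

If $K'\ge K$, apply $P_K$ to (6) with allocation $K'-K$. The term in braces is then at most $P_K\bar w+n+1$. If $K'<K$, apply $P_{K'}$ to the inequality $\bar w\le P_{K-K'}\bar w+(K-K')/n+A$. The term in braces is then at most $P_K\bar w+K/n+\delta A$. Thus $A\le\max\{n+1,\delta A\}$, so $A\le n+1$. ■

The next lemma supplies the punishments. Where free riding is tempting, the best payoff exceeds the level $M$ in (5) by a definite *proportion*. A proportional bound is needed because both quantities can be arbitrarily small as experimentation fades.

**Lemma 4** *Let $s=(x,j)$ with $j\in J_0$, and let $\mu>0$ and $0<H\le1/\lambda$. Suppose that $(n-1)c-r\bar w\ge\mu$ at $s+y$ for every $y\in[0,H]$. Then*
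$$
\bar w(s)\ge\Big(1+\frac{r\mu H}{2n^2}\Big)M(s).
$$

**Proof.** Put $\Gamma=\bar w-\underline w\ge0$ and $w^\circ=\max\{\underline w,M\}$.

*Step 1: one period.* Work at a state $s+y$ with $y\in[0,H]$. Here $c\ge\mu/(n-1)>0$.

Choose $K_k\to K$ with $\underline\Phi(K_k)\to M$. For each $K_k$, choose continuation vectors in $E$ whose first coordinate equals $\underline w$. Pass to a subsequence along which these vectors converge for every $j'$ and $P_{K_k}\Gamma$ converges. The limit vectors belong to $E$, since its graph is closed. Together with $K$, they satisfy $\phi_1=M$ and $\phi_i\ge M$ for all $i$.

Thus (5) holds. Assigning $\min\{1,K\}$ to agent 1 shows that
$$
\underline w\le M+c(K-1)^+.
$$
Also $M\ge\underline\Phi(0)=\delta\underline w$, so
$$
\underline w\le M+r\bar w\le M+c(\hat K-1),\qquad\text{where }\hat K=n-\mu/c\in[1,n).
$$
Considering $K\le\hat K$ and $K\ge\hat K$ separately gives $\min\{(K-1)^+,\hat K-1\}\le K(1-1/\hat K)$. Moreover, $c(1-1/\hat K)=\beta c-\mu/(n\hat K)$. Therefore
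$$
w^\circ\le M+\beta cK-\mu K/n^2.\tag{7}
$$
Upper semicontinuity gives $\bar\Phi(K)\ge M+\lim_k\delta P_{K_k}\Gamma\ge M$. Combining Lemma 3(i) with (7), we obtain
$$
\bar w-w^\circ\ge\lim_k\Big[\frac{\mu K_k}{n^2}+\delta P_{K_k}\Gamma\Big],
\qquad
w^\circ\le M+cK=\lim_k\delta P_{K_k}\underline w.\tag{8}
$$

*Step 2: accumulation.* Put $\alpha=\mu/(2n^2)$ and $\theta(y)=\alpha(H-y)^+$, and define
$$
Z=\sup_{y\ge0}\big[\theta(y)\,r\underline w(s+y)-\Gamma(s+y)\big]^+.
$$
Fix $y\in[0,H]$ and consider the function $h=\theta(y)\,r\underline w-\Gamma$ of the state. It is at most $\alpha H$ everywhere. At $s+y+K_k$ it is at most $Z+\alpha K_k$, because $\theta$ is $\alpha$-Lipschitz and $r\underline w\le1$. News has probability at most $\lambda K_k$, so
$$
P_{K_k}h(s+y)\le Z+\alpha K_k+\lambda K_k\alpha H\le Z+2\alpha K_k.
$$
By (8), at $s+y$,
$$
\theta(y)\,rw^\circ-(\bar w-w^\circ)\le\lim_k\big[\delta P_{K_k}h-2\alpha K_k\big]\le\delta Z.\tag{9}
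$$
The left side is at least $\theta(y)\,r\underline w-\Gamma$. Values $y>H$ contribute zero to $Z$. Hence $Z\le\delta Z$, so $Z=0$. At $y=0$, (9) now gives $\bar w\ge(1+r\alpha H)w^\circ\ge(1+r\alpha H)M$. ■

### 4.2 The efficiency bound

**Theorem 1** *For each $n\ge2$ there is a constant $C_n$ with the following properties, for every game of Section 3 and every initial state $s$.*

*(i) Under Assumption 1, there is an equilibrium in which all agents have the same payoff $v$, and*
$$
(1-\delta)\big(U(s)-v\big)\le C_n\sqrt{\lambda+1-\delta}.
$$

*(ii) More generally, for any $\lambda$-regular set $J_0$, the same statement holds with $U_0$ in place of $U$.*

The proof examines the states where the loss is nearly largest. It shows that these must lie where free riding is tempting, so that Lemma 4 applies. The team can then slow down until the temptation to shirk is smaller than the available punishment, and still earn more than $\bar w$.

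**Proof.** It suffices to prove (ii). Let
$$
\varepsilon=r\sup_s\big(V(s)-\bar w(s)\big)\le1.
$$
We show that $\varepsilon<C\sqrt\kappa$ for a sufficiently large $C$ depending only on $n$. Lemmas 1(i) and 2 then give the result with $v=\bar w(s)$ when $\kappa\le1$. When $\kappa>1$, it follows from $rU_0\le1$.

Suppose instead that $\varepsilon\ge C\sqrt\kappa$. The constants in the $O(\cdot)$ terms below do not depend on $C$. Each $O(\sqrt\kappa)$ term can therefore be made an arbitrarily small fraction of $\varepsilon$ by taking $C$ large. Put $H=\kappa^{-1/2}$, so that $H\ge C$ and $\lambda H\le\sqrt\kappa\le1$. Define
$$
D=\bar w-V+\varepsilon/r.
$$
This function is nonnegative and upper semicontinuous, and its infimum is zero. By Lemmas 1 and 3,
$$
|P_KD-D|\le n+4\qquad\text{for }K\in[0,n].\tag{10}
$$
Fix any state $s=(x,j)$ with $D(s)<1$.

*Step 1: estimates in the absence of news.* We have $rV(s)>\varepsilon-r>0$, so $j\in J_0$. Let $h$ be $V$ or $\bar w$, and let $K\le n$. Then $rh(s+y+K)$ differs from $rP_Kh(s+y)$ by at most $\lambda n$. It therefore differs from $rh(s+y)$ by $O(\kappa)$. Adding at most $H/n+1$ such increments, and using the Lipschitz bound on $c$, we find that
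$$
c,\ rV\text{ and }r\bar w\text{ vary by }O(\sqrt\kappa)\text{ on }\{s+y:0\le y\le H\}.\tag{11}
$$
In particular, $rV\ge\varepsilon/2\ge C_0\kappa$ on this segment, so (2) applies there.

Since $D\ge0$, (10) gives $D(s+y+K)\le e^{\lambda K}\big(D(s+y)+n+4\big)$. Iterating and using $\lambda H\le1$ yields
$$
D(s+y)=O(1+y)\qquad\text{for }0\le y\le H.\tag{12}
$$

*Step 2: free riding is tempting at $s$.* We claim that
$$
(n-1)c(s)>rV(s)-\varepsilon/2.\tag{13}
$$
Suppose not. Put $\sigma=\varepsilon/(4n)$, let $y^*$ maximize $D(s+y)+\sigma y$ on $[0,H]$, and write $d=D(s+y^*)$. By (12), $\kappa d=O(\sqrt\kappa)$.

Comparison with $y=H$ gives $d+\sigma y^*\ge\sigma H\ge C/(4n)$. If $y^*<n$, the left side is $O(1)$ by (12), which is impossible for large $C$. Hence $y^*\ge n$.

Consider the state $s'=s+(y^*-n)$, one period of full allocation earlier. The choice of $y^*$ implies
$$
D(s'+K)\le d+\sigma(n-K)\qquad\text{for }K\in[0,n].\tag{14}
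$$
At $s'+K$ we have $P_{n-K}D\ge(1-\lambda(n-K))d$. By (14), the function $P_{n-K}D-D$ is therefore at least $-(\sigma+\lambda d)(n-K)$ at that state. By (10), it is at least $-(n+4)$ at all other states, which are reached from $s'$ with probability at most $\lambda n$. Applying $P_K$ gives
$$
(P_nD-P_KD)(s')\ge-(\sigma+\lambda d)(n-K)-O(\kappa).
$$
Now use $\bar w=V+D-\varepsilon/r$ and (2). By Lemma 3(ii), omitting the factor $\delta$ from $\delta(P_n\bar w-P_K\bar w)$ causes an error of $O(r)$. At $s'$ we obtain
$$
\bar\Phi(n)-\bar\Phi(K)\ge(n-K)\Big[\frac{rV-(n-1)c}{n}-\sigma-\lambda d\Big]-O(\kappa).
$$
By (11) and the failure of (13), the bracket is at least $\varepsilon/(4n)-O(\sqrt\kappa)$, which exceeds $\sqrt\kappa$ for large $C$. Any maximizer $K^*$ of $\bar\Phi$ at $s'$ thus satisfies $n-K^*=O(\sqrt\kappa)$. Lemma 3(i) gives, at $s'$,
$$
\bar w\ge\bar\Phi(n)+\beta cK^*\ge-c+\delta P_n\bar w-O(\sqrt\kappa).
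$$
By (2), $V=-c+\delta P_nV+O(\kappa)$ at the same state. Subtracting,
$$
D(s')\ge\varepsilon+\delta P_nD(s')-O(\sqrt\kappa)
\ge\varepsilon+(1-r-\lambda n)d-O(\sqrt\kappa)
\ge d+\varepsilon-O(\sqrt\kappa).
$$
But (14) with $K=0$ says that $D(s')\le d+\varepsilon/4$. This contradiction proves (13).

*Step 3: a better payoff can be enforced at $s$.* Define, at all states,
$$
u=V-\varepsilon/r+1=\bar w+1-D,\qquad \hat w=\max\{u,\bar w\},\qquad F=E\cup\{\hat w\mathbf 1\}.
$$
Since $\varepsilon\ge r$, we have $\hat w\le1/r$. So $F$ is a payoff correspondence, and $\underline w_F=\underline w$.

In the rest of this step, quantities are evaluated at $s$, where $u>\bar w\ge0$. Put $m=(n-1)c-ru$. Because $rV=ru+\varepsilon-r$, (13) gives $\varepsilon/4\le m\le n$. By (11), Lemma 4 applies with $\mu=m/2$. Hence
$$
u\ge(1+r\Theta)M,\qquad\text{where }\Theta=\frac{m}{4n^2\sqrt\kappa}.
$$
As $r\Theta\le1$, this implies
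$$
u-M\ge\frac{ru\,\Theta}{2}=\frac{ru\,m}{8n^2\sqrt\kappa}.\tag{15}
$$

Let the agents share equally the total allocation
$$
K=\frac{n\,ru}{ru+\varepsilon/2}\in(0,n),\tag{16}
$$
with continuation $\hat w\mathbf 1$. Each receives $v=-cK/n+\delta P_K\hat w$. Since $\hat w\ge u$ and $P_Ku-u=P_KV-V$, equation (2) gives
$$
v\ge\delta u+\frac Kn\big(rV-O(\kappa)\big)\ge\delta u+\frac Kn\big(ru+\varepsilon/2\big)=u.
$$
Furthermore,
$$
\beta cK=ru\,\frac{ru+m}{ru+\varepsilon/2}\le ru\max\Big\{1,\frac{2m}{\varepsilon}\Big\}\le\frac{4\,ru\,m}{\varepsilon}.
$$
For $C\ge32n^2$, this is at most $u-M$, by (15). Thus $\phi_i=v-\beta cK\ge M$, and (5) shows that $F$ generates $v\mathbf 1$. The convex set $B(F)(s)$ also contains $\bar w\mathbf 1$. Since $\bar w<u\le v$, it contains $u\mathbf 1$.

*Step 4: contradiction.* Steps 1–3 apply to every state with $D<1$. At all other states $F=E$, and everywhere $E=B(E)\subseteq B(F)$. Hence $F\subseteq B(F)$, and Lemma 2 gives $F\subseteq E$. This means that $u\le\bar w$, or $D\ge1$, at every state, contradicting $\inf D=0$. ■

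Allocation (16) resembles the persistent plans of Hu and Zou (2025). It is close to full capacity when the per-period surplus $ru$ is large relative to $\varepsilon$, and it shrinks in proportion to that surplus as the surplus approaches zero. Substantial delay occurs only where little is at stake.

## 5 Poisson Bandits

The risky arm now has an unknown type $\omega$, drawn from a prior $\pi_0$ on an arbitrary measurable space. Let $c_\omega$ be the safe flow return minus the expected risky flow return. There are countably many kinds of news $e$. Given $\omega$, they arrive independently, across kinds and across agents, at Poisson rates $\lambda_e(\omega)$ per unit of time spent on the risky arm. Write $\Lambda_\omega=\sum_e\lambda_e(\omega)$. News is public, and payoffs reveal nothing about $\omega$ beyond the news. We assume no relation between $c_\omega$ and the rates.

Periods have length $\Delta$, and $\delta=e^{-\rho\Delta}$ for a fixed $\rho>0$. An allocation $a_i\in[0,1]$ puts time $a_i\Delta$ into the risky arm. As before, allocations are observed and there is public randomization. The *loss* of an equilibrium is the cooperative per-period payoff minus the lowest per-period payoff of any agent.

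**Theorem 2** *(i) If $|c_\omega|\le\bar c$ and $\Lambda_\omega\le\bar\Lambda$ for all $\omega$, then for every prior and every $\Delta>0$ there is an equilibrium with loss at most*
$$
C_n\,\bar c\,\sqrt{(\bar\Lambda+\rho)\Delta}.
$$

*(ii) If $\mathbb E[(1+|c_\omega|)\Lambda_\omega^k]<\infty$ for all integers $k\ge0$, there are equilibria whose loss tends to zero as $\Delta\to0$.*

**Proof.** Let $J$ be the countable set of finitely supported count vectors $j=(j_e)$ with $\mathbb E\prod_e\lambda_e(\omega)^{j_e}>0$. The posterior at $s=(x,j)$ is
$$
\pi_s(d\omega)\propto e^{-x\Delta\Lambda_\omega}\prod_e\lambda_e(\omega)^{j_e}\,\pi_0(d\omega).
$$
Let $\mathbb E_s$ denote expectation under it. News of kind $e$ has rate $\Delta\mathbb E_s\lambda_e$, and the cost is $c(s)=\mathbb E_sc_\omega$. Given $s$, the timing and recipients of past news are uninformative, so strategies that ignore them remain best responses. The count process is a mixture of Poisson processes and does not explode. Differentiation gives
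$$
\partial_xc(s)=-\Delta\operatorname{Cov}_s(c_\omega,\Lambda_\omega),\qquad
\partial_x\mathbb E_s\Lambda_\omega=-\Delta\operatorname{Var}_s(\Lambda_\omega)\le0.\tag{17}
$$

(i) Scale payoffs so that $\bar c=1$. Then $|\operatorname{Cov}_s(c_\omega,\Lambda_\omega)|\le\bar\Lambda$, so Assumption 1 holds with $\lambda=\bar\Lambda\Delta$. Apply Theorem 1(i) and $1-\delta\le\rho\Delta$.

(ii) We first reduce to bounded costs. Put $\chi_\omega=1+|c_\omega|$. Replace the prior by $\chi\pi_0/\mathbb E\chi$ and the cost by $c_\omega/\chi_\omega$. For any strategy profile, the distribution of play given $\omega$ is unchanged. Every continuation payoff at $s$ is therefore divided by the same finite positive number $\mathbb E_s\chi$. The two games have the same equilibria, and their losses differ by the factor $\mathbb E\chi$. We may thus assume that $|c_\omega|\le1$ and that $\Lambda_\omega$ has finite moments of all orders.

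Fix $\zeta>0$ and choose $T$ with $e^{-\rho T}\le\zeta$. Let $N$ be the count vector produced by $nT$ units of time on the risky arm. Its law does not depend on $\Delta$. Choose a finite set $J_0\subseteq J$, closed under lowering counts, with $\Pr(N\notin J_0)\le\zeta$. Since $|\operatorname{Cov}_s(c_\omega,\Lambda_\omega)|\le2\mathbb E_s\Lambda_\omega$, (17) shows that $J_0$ is $\lambda$-regular for
$$
\lambda=2\Delta\max_{j\in J_0}\big(1+\mathbb E_{(0,j)}\Lambda_\omega\big).
$$
Under any plan, the state leaves $J_0$ by time $T$ with probability at most $\zeta$. Periods beginning after $T$ have total normalized weight at most $\zeta$. Hence $r(U-U_0)\le2\zeta$ at the initial state.

Theorem 1(ii) gives an equilibrium with loss at most $2\zeta+C_n\sqrt{\lambda+\rho\Delta}$. Let $\Delta\to0$ and then $\zeta\to0$. ■

Part (i) includes the two-type technologies of Keller, Rady and Cripps (2005) and Keller and Rady (2010, 2015). In particular, it includes every pure Poisson specification for which Hörner, Klein and Rady (2022) find inefficiency with binary actions. Part (ii) includes Poisson payoffs with a gamma-distributed rate, as in Keller and Rady (2020).

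Perfect divisibility cannot be replaced by a small minimum scale. The following proposition adapts the last-experiment argument used for binary actions by Heidhues, Rady and Strack (2015). For the breakthrough technology of Section 3, write $S=(\gamma-1)\ell/(1-\delta)$ for the gain from a breakthrough. Let $\eta_{\min}=\ell/(\delta\lambda S)$ be the single-agent cutoff.

**Proposition 1** *Consider that technology with observed allocations and $\pi_0<\min\{1,\eta_{\min}\}$.*

*(i) If allocations are restricted to $\{0\}\cup[\underline a,1]$ for some $\underline a>0$, no equilibrium involves experimentation.*

*(ii) With unrestricted allocations, any equilibrium that involves experimentation does so with positive probability in infinitely many periods before a breakthrough.*

**Proof.** After a breakthrough, every agent obtains $S$. Before one, every agent can secure zero. Suppose agent $i$ allocates $a_i>0$ at belief $\pi<\eta_{\min}$, and failure ends all experimentation. His payoff is $-\ell a_i+\delta\pi(1-e^{-\lambda K})S$. Allocating zero yields at least $\delta\pi(1-e^{-\lambda(K-a_i)})S$. The gain from deviating is at least $a_i(\ell-\delta\pi\lambda S)>0$. There can thus be no last period of experimentation, which proves (ii).

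For (i), let $X$ be the set of $x\ge0$ such that some equilibrium from $(x,0)$ experiments in its first period with positive probability. An experimenter obtains at most $-\ell\underline a+\delta\pi(x)S$, and $\pi(x)\to0$, so $X$ is bounded. If $X$ is nonempty, choose $x\in X$ with $x>\sup X-\underline a$. A failed experiment at $x$ ends all experimentation, which we have just ruled out. ■

The cooperative cutoff for this technology is $\eta_{\min}/n$ (Hu and Zou, 2025). For priors between the two cutoffs, any minimum scale destroys the whole cooperative surplus. With perfect divisibility and short periods, Theorem 1 recovers almost all of it.

## 6 Conclusion

For identical agents with observable, perfectly divisible allocations and public randomization, the content of Poisson news is no obstacle to asymptotic efficiency. Under a moment condition on the prior, the news may be good or bad, weak or conclusive, and may concern any number of possible types. The known inefficiency under large jumps depends on the indivisibility of experiments.

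The results concern the best equilibrium, and other equilibria may remain inefficient. We do not claim that the square-root rate is sharp. The proof uses the rarity of news within a period, so it does not cover Brownian learning. It also uses exact observation of allocations. Guéron (2015) shows that noisy monitoring can defeat gradualism in contribution games, so contracts such as that of Hu and Zou (2025) retain their role when allocations are hidden.

## 7 Appendix

**Proof of Lemma 1.** Let $W$ be the bounded solution of
$$
W=\max\{0,\,-c_0+\delta P_nW\},
$$
and define
$$
V=\frac1n\int_0^nP_yW\,dy.
$$
Both functions are continuous, take values in $[0,1/r]$, and vanish when $j\notin J_0$.

Let $R=P_nW-W$. The equation for $W$ gives
$$
R\le c_0+rP_nW,\qquad\text{with equality where }W>0.\tag{18}
$$
Where $W=0$ we have $R\ge0$. Hence $|R|\le2$. By the semigroup property,
$$
P_KV-V=\frac1n\int_0^KP_yR\,dy,\tag{19}
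$$
so $|P_KV-V|\le2$ for $K\le n$.

Fix $y\in[0,n]$. Regularity of $J_0$ gives $|P_yc_0-c_0|\le3\lambda n$. Applying $P_y$ to the equation for $W$ gives $P_yW\ge\max\{0,-P_yc_0+\delta P_nP_yW\}$. Therefore
$$
\sup(W-P_yW)^+\le3\lambda n+\delta\sup(W-P_yW)^+,
$$
and so $W\le P_yW+3\lambda n/r$. Using this inequality with $n-y$ in place of $y$, and applying $P_y$, gives
$$
P_yW\le P_nW+3\lambda n/r\le W+2+3\lambda n/r.
$$
Consequently, uniformly over states and $y\in[0,n]$,
$$
rP_yW=rV+O(\kappa),\qquad P_y(c_0+rP_nW)=c_0+rV+O(\kappa).\tag{20}
$$

(i) By (18)–(20), $P_KV-V\le(K/n)(c_0+rV)+O(\kappa K)$. Since $V\ge0$, it follows that
$$
-c_0K/n+\delta P_KV\le V+O(\kappa)\qquad\text{for all }K\in[0,n].
$$
The Bellman operator for $U_0$ is a monotone contraction of modulus $\delta$. Iterating it from $V$ gives $U_0\le V+O(\kappa)/r$.

(ii) Suppose $rV(s)\ge C_0\kappa$, so that $j\in J_0$. For $y\le n$, news has probability at most $\lambda n$. By (20),
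$$
rW(s+y)=rP_yW(s)+O(\lambda)=rV(s)+O(\kappa),
$$
which is positive for large $C_0$. Thus (18) is an equality at $s+y$. Both sides of (18) are bounded by 2 in absolute value at all states, so (20) gives $P_yR(s)=c(s)+rV(s)+O(\kappa)$. Substitution in (19) proves (2). ■

**Proof of Lemma 2.**

*Step 1.* Suppose a payoff correspondence $F$ has closed graph and convex values. We show that $B(F)$ is a payoff correspondence with the same properties.

Convexity and symmetry are immediate. Generated payoffs are at most $1+\delta/r=1/r$, and they are nonnegative by (4) with $b=0$.

Allocations and continuation vectors lie in the compact metrizable space $[0,1]^n\times([0,1/r]^n)^J$. The right side of (3) is continuous in $(s,a,f)$, by Scheffé's lemma and dominated convergence. The right side of (4) is lower semicontinuous, because $\underline w_F$ is. The generated vectors therefore form a closed graph. By Carathéodory's theorem, so do their convex hulls.

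For nonemptiness, let $\bar w_F(s)=\max\{v:v\mathbf 1\in F(s)\}$, which is upper semicontinuous. Choose $K\in[0,n]$ to maximize $\delta P_K\bar w_F-cK$, and use the continuation $\bar w_F\mathbf 1$. Since $\bar w_F\ge\underline w_F$, condition (5) holds.

*Step 2.* Set $E_0=[0,1/r]^n$ and $E_{k+1}=B(E_k)$. This sequence decreases. Its intersection $E$ is a payoff correspondence with closed graph and convex values, and $\underline w_{E_k}\uparrow\underline w_E$ by compactness. Monotonicity gives $B(E)\subseteq E$. If $F\subseteq B(F)$, induction gives $F\subseteq E_k$ for every $k$, so $F\subseteq E$.

Now let $v\in E(s)$. For each $k$, write $v$ as a convex combination of $n+1$ vectors generated by $E_k$. Along a subsequence, the weights, allocations and continuation vectors converge. For each fixed $l$, the limit continuations belong to $E_l$, by its closed graph. The limits also satisfy (4) with $\underline w_{E_l}$, by lower semicontinuity. Letting $l\to\infty$ and using monotone convergence shows that the limit vectors are generated by $E$. Hence $E\subseteq B(E)$.

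*Step 3.* For each $s$ and each promised payoff $v\in E(s)$, select a lottery over $n+1$ generated vectors with mean $v$, together with their allocations and continuations. For each $s$ and $i$, also select a vector in $E(s)$ that minimizes coordinate $i$. The sets of admissible choices are nonempty, compact and measurable in their arguments. The Kuratowski–Ryll-Nardzewski theorem therefore provides Borel selections.

In each period, the public draw performs the lottery, and the agents play the selected allocation. If all comply, the selected continuation becomes the new promise. Otherwise, the new promise is the selected worst vector for the lowest-indexed deviator, at the state actually reached. Promises are bounded, so iterating (3) shows that they equal actual payoffs. By (4), no one-period deviation is profitable after any history. Payoffs are bounded and discounted, so the one-stage deviation principle shows that these strategies form an equilibrium. ■

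## References

Abreu, D. (1988). On the theory of infinitely repeated games with discounting. *Econometrica*, 56(2):383–396.

Abreu, D., Pearce, D., and Stacchetti, E. (1990). Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*, 58(5):1041–1063.

Bolton, P. and Harris, C. (1999). Strategic experimentation. *Econometrica*, 67(2):349–374.

Cvitanić, J. and Georgiadis, G. (2016). Achieving efficiency in dynamic contribution games. *American Economic Journal: Microeconomics*, 8(4):309–342.

Guéron, Y. (2015). Failure of gradualism under imperfect monitoring. *Journal of Economic Theory*, 157:128–145.

Heidhues, P., Rady, S., and Strack, P. (2015). Strategic experimentation with private payoffs. *Journal of Economic Theory*, 159:531–551.

Hörner, J., Klein, N., and Rady, S. (2022). Overcoming free-riding in bandit games. *The Review of Economic Studies*, 89(4):1948–1992.

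Hu, A. and Zou, L. (2025). Efficient resource allocation in discrete-time breakthrough bandit models. Working paper, January 27.

Keller, G. and Rady, S. (2010). Strategic experimentation with Poisson bandits. *Theoretical Economics*, 5(2):275–311.

Keller, G. and Rady, S. (2015). Breakdowns. *Theoretical Economics*, 10(1):175–202.

Keller, G. and Rady, S. (2020). Undiscounted bandit games. *Games and Economic Behavior*, 124:43–61.

Keller, G., Rady, S., and Cripps, M. (2005). Strategic experimentation with exponential bandits. *Econometrica*, 73(1):39–68.

Lockwood, B. and Thomas, J. P. (2002). Gradualism and irreversibility. *The Review of Economic Studies*, 69(2):339–356.

Marx, L. M. and Matthews, S. A. (2000). Dynamic voluntary contribution to a public project. *The Review of Economic Studies*, 67(2):327–358.

Matthews, S. A. (2013). Achievable outcomes of dynamic contribution games. *Theoretical Economics*, 8(2):365–403.

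Monderer, D. and Shapley, L. S. (1996). Potential games. *Games and Economic Behavior*, 14(1):124–143.

Renault, J., Solan, E., and Vieille, N. (2025). Strategic experimentation with private payoffs. arXiv:2512.06180.
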